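\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\mathrm{Re}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the identification of a multivariate renewal-reward process from its delayed reports: Applications to IBNR claims and infinite server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Events occur according to a renewal process whose interarrival law has a density and a finite mean. Each event causes a bounded number of claims, which are reported after random, possibly dependent, delays. Only the reports are observed. We show that, within this class of models, they determine the renewal process of the events that cause claims unless the reciprocal of the interarrival Laplace transform is a polynomial. The exception is exact: for every such interarrival law, suitable batches and delays make the report times a Poisson process. If the Laplace transform has no meromorphic continuation to the plane, as for all heavy tailed laws, the joint law of the delays and claim marks is also determined, up to a common shift of the delays. Among models with independent delays and observed claim classes, the same holds for every non-exponential interarrival law. Applications to Incurred But Not Reported (IBNR) claims and to the output of $GI/G/\infty$ queues are given.
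\end{abstract}

\section{Introduction and notation}\label{intro}

Renewal-reward processes with time delays describe events that are noticed only through their later consequences. An insurer learns of an accident when the claims are reported, and an observer at the exit of an infinite server queue learns of a batch when its customers leave. Rabehasaina and Woo \cite{RW18}, following \cite{W16}, studied the vector of discounted IBNR claims
\begin{equation}\label{Z}
Z_j(t,\delta)=\sum_{i\ge1}e^{-\delta(T_i+L_{i,j})}X_{i,j}\one_{\{T_i\le t<T_i+L_{i,j}\}},\qquad j=1,\ldots,k.
\end{equation}
Here the $T_i$ are renewal epochs with $T_0=0$, the vectors of amounts $(X_{i,j})_{j\le k}$ are independent and identically distributed (iid), and the delays $L_{i,j}$ are independent with laws $W_j$. They expressed the long-term behaviour of \eqref{Z} through these three ingredients. In this paper we ask whether the ingredients can be recovered from the reports alone, without occurrence dates and without knowing which reports come from the same event.

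For Poisson arrivals of single claims the delay law is lost, since the stationary output of the $M/G/\infty$ queue is Poisson \cite{M63}. The classical identification results use more than the output. Kendall and Lewis \cite{KL65} considered the $GI/G/\infty$ queue when the departure record also shows the order of arrival. In \cite{B70}, \cite{M70}, \cite{SW15} and \cite{G18} both arrivals and departures are observed; see \cite{ANT21} for a survey. Generating functionals of output streams were studied in \cite{VJ68}, and the recovery of a deterministic lattice from its random perturbation in \cite{Y20}. We know of no earlier result that recovers an unknown renewal law and unknown delay laws from the unmatched output of batch arrivals.

The model is as follows. Let $\cdots<T_0\le0<T_1<\cdots$ be a stationary renewal process with generic interarrival time $\tau$ of law $F$. The events carry iid \emph{batches}, independent of their epochs. A generic batch is an unordered family $(L_l,Y_l)_{l\le K}$, where $K\ge0$ is the number of claims, $L_l\in[0,\infty)$ is a delay, and $Y_l$ is a mark in a Polish space, for example a branch and an amount. These variables may be dependent in any way, and no moments of the delays are required. The \emph{report process} is the stationary marked point process
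\[
\DD=\sum_{i\in\mathbb Z}\sum_{l\le K_i}\delta_{(T_i+L_{i,l},\,Y_{i,l})}.
\]
In queueing terms, $\DD$ is the departure process of an infinite server system with batch arrivals. A model is \emph{unmarked} if the mark space is a single point. All models in this paper satisfy
\begin{itemize}
\item[\bf(A1)] $F$ has a density and a finite mean,
\item[\bf(A2)] $K$ is bounded and $\Pp(K\ge1)>0$.
\end{itemize}
The bound on $K$ is not supposed to be known. In \eqref{Z}, a claim with mark $(j,X_{i,j})$ is reported whenever $X_{i,j}>0$, so $K\le k$ whatever the amounts.

Two models are \emph{equivalent} if their report processes have the same law. There are two trivial sources of equivalence. The first is the addition of one constant to all delays. The second is the deletion of the events with $K=0$, which leaves a renewal process satisfying {\bf(A1)}. We call a model \emph{reduced} if $K\ge1$ a.s.

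\medskip\noindent{\bf Notation.} We write
\[
\LL(s)=\E[e^{-s\tau}],\qquad \Psi=1/\LL,\qquad B(z)=\E[z^K],\qquad M=\deg B.
\]
The function $\Psi$ is meromorphic for $\re s>0$ and is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. Deleting the empty batches replaces it by $(\Psi-B(0))/(1-B(0))$, which does not affect whether it is affine, polynomial or meromorphic on $\C$. It is affine exactly when $F$ is exponential. The objects attached to a second model carry a star. For a finite measure $\nu$ we put $\hat\nu(a)=\int e^{-ay}\nu(dy)$, and $[n]=\{1,\ldots,n\}$.

\medskip\noindent{\bf Structure of paper.} Section \ref{s:inv} gives a family of quantities that are determined by $\DD$. Section \ref{s:gen} treats arbitrary batches. It characterizes the interarrival laws that can be concealed (Theorem \ref{t:main}) and identifies the whole model when $\LL$ has no meromorphic continuation (Theorem \ref{t:all}). Section \ref{s:ind} treats independent delays (Theorem \ref{t:ind}), and Section \ref{s:app} contains applications. The longer proofs are collected in Section \ref{s:proofs}.

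\section{Growth rates and imaginary discounting}\label{s:inv}

We attach to each report a weight larger than one that is periodic in time, and we study the exponential growth rate of the expected product of the weights. For a constant weight $z$ this rate is the solution $s$ of $\Psi(s)=B(z)$, which is the inverse relation of \cite{GW94}. Let $z=z(s)>1$ be defined by this equation for $s>0$.

The response to periodic perturbations involves joint moments of one batch, discounted at imaginary rates. (Complex discount rates are used for another purpose in \cite[Section 5]{RW18}.) Given $a_1,\ldots,a_n\in i\R$, bounded real measurable functions $g_1,\ldots,g_n$ of the mark, and a nonempty $J\subset[n]$, put $a_J=\sum_{j\in J}a_j$ and
\[
b_J(z)=\E\Big[z^{K-|J|}\sum_{\iota}\prod_{j\in J}e^{-a_jL_{\iota(j)}}g_j(Y_{\iota(j)})\Big],
\]
where $\iota$ runs over the injections from $J$ to $[K]$. This is a polynomial of degree at most $M-|J|$. We also set
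\[
H(s,a)=\frac1{\Psi(s+a)-\Psi(s)},\qquad R(s,a)=H(s,a)+H(s,-a).
\]
At $s=0$, the poles of $H$ correspond to the roots of $\E[e^{u\tau}]=1$, which govern the expansions in \cite[Section 5.1]{RW18}. For $n\ge2$, if $a_{[n]}=0$ and $a_J\ne0$ for all other nonempty $J$, define
\begin{equation}\label{In}
I_n(s)=\frac1{\Psi'(s)}\sum_{(J_1,\ldots,J_r)}\ \prod_{i=1}^r b_{J_i}(z(s))\prod_{i=1}^{r-1}H(s,a_{J_1\cup\cdots\cup J_i}),
\end{equation}
the sum being over the ordered partitions of $[n]$.

\begin{prop}\label{p:inv}
For two equivalent models the following hold.
\begin{itemize}
\item[(i)] $\Psi^{-1}\big(\E\prod_{l\le K}g(Y_l)\big)=(\Psi^*)^{-1}\big(\E\prod_{l\le K^*}g(Y_l^*)\big)$ for every bounded measurable $g$ with $\inf g>1$. In particular the two models have the same function $z(s)$.
\item[(ii)] $I_n(s)=I_n^*(s)$ for all $s>0$ and all $n$, $a_j$, $g_j$ as above.
\end{itemize}
\end{prop}
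\begin{proof}See Section \ref{pf:inv}.\end{proof}

Take $n=2$, $a_1=-a_2=a$ and $g_1=g_2=1$, and write $A(z,a)=b_{\{1,2\}}$ and $\beta(z,a)=b_{\{1\}}b_{\{2\}}$. Then (ii) reads
\begin{equation}\label{two}
\frac{A(z,a)+\beta(z,a)R(s,a)}{B'(z)}=\frac{A^*(z,a)+\beta^*(z,a)R^*(s,a)}{B^{*\prime}(z)},\qquad z=z(s).
\end{equation}
The polynomial $\beta(\cdot,a)$ has degree at most $2M-2$. It is not zero for small $a$, because $\beta(z,0)=B'(z)^2$. For $n=3$, the partitions into three blocks contribute $b_{\{1\}}b_{\{2\}}b_{\{3\}}\Theta/\Psi'$, where
\[
\Theta=\sum_{j\ne l}H(s,a_j)H(s,-a_l).
\]

\section{General results: Arrival law and dependent delays}\label{s:gen}

The function $z(s)=B^{-1}(\Psi(s))$ mixes the arrival law with the batch size. Our main result says exactly when the two can always be separated.

\begin{theorem}[Identification of the arrival law]\label{t:main}
Assume {\bf(A1)} and {\bf(A2)}.
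\begin{itemize}
\item[(i)] Let two reduced models be equivalent, and suppose that $\Psi$ is not a polynomial. Then $F^*=F$, and the families of marks $(Y_l)_{l\le K}$ and $(Y^*_l)_{l\le K^*}$ have the same law. In particular $B^*=B$.
\item[(ii)] Let $F$ be such that $\Psi$ is a polynomial of degree $n$. For every sufficiently small $\lambda>0$ there is an unmarked batch law with $0\le K\le n$ for which $\DD$ is a Poisson process of rate $\lambda$. The batches can be made of claims of $n$ unobserved classes, with independent delays whose laws depend only on the class.
\end{itemize}
\end{theorem}
\begin{proof}See Sections \ref{pf:main} and \ref{pf:miura}.\end{proof}

By (ii) and a change of time scale, every Poisson process is the report process of reduced models in which $\Psi$ has any given degree. Hence the following are equivalent for a law $F$ satisfying {\bf(A1)}: $\Psi$ is a polynomial; some bounded batch law gives Poisson reports; for some bounded batch law the reports fail to determine the reduced interarrival law. Sums of independent exponential variables are of this kind. Proper mixtures of exponential laws, shifted exponential laws and uniform laws are not.

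The construction in (ii) rests on the Riccati substitution $v\mapsto v^2+v'$, known as Miura's transformation \cite{Mi68}, and on its higher order analogues. It can take a very simple form.

\begin{example}[Erlang(2) arrivals with Poisson output]\label{e:erlang}
Let $\tau$ have density $te^{-t}$, as in the numerical examples of \cite{RW18}. Let $K$ be $0$, $1$ or $2$ with probabilities $\frac14,\frac12,\frac14$. A lone claim is reported at once, while the two claims of a pair are reported after independent exponential delays of mean one. Then $\DD$ is a Poisson process of rate $\frac12$. This is checked at the end of Section \ref{pf:miura}.
\end{example}

\begin{remark}
Boundedness of $K$ cannot be dropped from (i). Pass a Poisson process through a counter that is locked for one time unit after each registration, and regard a registered point with the points lost just after it as a batch. This is a model with shifted exponential interarrival times and Poisson reports.
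\end{remark}

Under a stronger condition on $F$, the dependence between the delays, and between delays and marks, is recovered as well.

\begin{theorem}[Identification of the whole model]\label{t:all}
Let two reduced models satisfying {\bf(A1)} and {\bf(A2)} be equivalent, and suppose that $\LL$ has no meromorphic continuation to $\C$. Then $F^*=F$, and there is a constant $c$ such that $(L_l^*,Y_l^*)_{l\le K^*}$ has the law of $(L_l+c,Y_l)_{l\le K}$.
\end{theorem}
\begin{proof}See Section \ref{pf:all}.\end{proof}

The hypothesis holds for inverse Gaussian laws and for gamma laws of non-integer shape. It also holds whenever $\tau$ has no exponential moment, for then $0$ is a singular point of $\LL$ by Landau's theorem, and it is not a pole. We do not know whether the conclusion of Theorem \ref{t:all} holds for every non-polynomial $\Psi$.

\section{Independent delays}\label{s:ind}

In Example \ref{e:erlang} the delay law depends on a class that the observer does not see. We now suppose that the classes are observed:
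\begin{itemize}
\item[\bf(A3)] The mark space is split into $k$ classes, each of which occurs with positive probability. Given $K$ and the marks, the delays are independent, with law $W_j$ for a claim of class $j$.
\end{itemize}
This covers \eqref{Z}, and also the queues of \cite[Section 6.1]{RW18} in which each customer of a bounded batch has an individual service time. An unmarked model satisfying {\bf(A3)} is the usual $GI^X/G/\infty$ queue, with one service law $W$.

\begin{theorem}\label{t:ind}
Let two reduced models satisfy {\bf(A1)}--{\bf(A3)} with the same classes, and let them be equivalent.
\begin{itemize}
\item[(i)] $F^*=F$, and the two families of marks have the same law.
\item[(ii)] If $F$ is not exponential, there is a constant $c$ such that $W_j^*$ is $W_j$ shifted by $c$ for every $j$.
\item[(iii)] Let $F$ be exponential and the models unmarked. If $M\ge3$, then $W^*$ is a shift of $W$. If $M=2$, the law of $\DD$ determines $|\hat W|$ on $i\R$ and depends on $W$ only through it. If $M=1$, it does not depend on $W$.
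\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{pf:ind}.\end{proof}

Thus, among $GI^X/G/\infty$ queues satisfying {\bf(A1)} and {\bf(A2)}, the departure epochs determine the queue up to a shift of the service time, unless the batches arrive as a Poisson process and contain at most two customers.

\section{Applications}\label{s:app}

\subsection{IBNR claims from a single record}

The \emph{record} of a model is the list of report times and marks when the system starts empty and the events occur at $\tau_1,\tau_1+\tau_2,\ldots$, as in \eqref{Z}.

\begin{cor}\label{c:ibnr}
Consider two models of the form \eqref{Z}. Suppose that each satisfies {\bf(A1)}, has non-negative amounts with $\Pp(X_{1,j}>0)>0$ for all $j$, and has $\min_j\inf\mathrm{supp}\,W_j=0$. Suppose that $F$ is not exponential. Then either the laws of the two records are mutually singular, or the processes $Z(\cdot,\delta)$ and $Z^*(\cdot,\delta)$ have the same law for every $\delta\ge0$.
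\end{cor}
\begin{proof}
A record is distributed as $\DD$ seen from $T_1$, after deleting the reports of the events $i\le1$. The stationary marked renewal process is ergodic. For any $r$, finitely many deleted reports with delay at most $r$ fall after $T_1$, and the others have upper density at most $\E[\#\{l:L_l>r\}]/\E[\tau]$. So the deleted reports have density zero, and the time average of any bounded local functional of the record converges a.s. to its mean under $\DD$. Models that are not equivalent therefore have singular records.

If the models are equivalent, Theorem \ref{t:ind} applies to their reductions, and the condition on the supports gives $c=0$. Empty batches do not contribute to \eqref{Z}.
\end{proof}

In this sense one infinite record determines the law of the unreported claims, and with it the limiting moments of \cite{RW18} whenever these exist. We make no claim about rates of estimation.

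\subsection{Infinite server queues in tandem}

Consider infinite server stations in series, fed by single customers, with independent iid sequences of service times. The following converse of \cite{M63} says when the input to a later station is again a renewal process.

\begin{cor}
Under {\bf(A1)}, the stationary output of the first $r$ stations is a renewal process if and only if the arrivals are Poisson or the service times at these stations are all constant.
\end{cor}
\begin{proof}
The first $r$ stations form a $GI/G/\infty$ queue whose service time is the sum of the $r$ service times, and sufficiency is classical. Suppose that its output is a renewal process. The distance between the departures of two given customers has a density, so the interdeparture law is absolutely continuous; its mean is $\E[\tau]$. The queue is thus equivalent to a model with this interarrival law and zero delays, and Theorem \ref{t:ind}(ii) applies.
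\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:inv}}\label{pf:inv}

Fix $s>0$, put $w=\Psi(s)$, and fix a period. Let $\mathcal W$ be the Banach algebra of periodic functions with absolutely convergent Fourier series. The operator
\[
\mathcal K_\sigma\phi(x)=\int e^{-\sigma y}\phi(x+y)\,dF(y)
\]
multiplies $e^{-ax}$ by $\LL(\sigma+a)$, and it is holomorphic in $\sigma$ for $\re\sigma>0$. Consider the equation
\begin{equation}\label{eig}
\phi=\mathcal K_\Lambda(h\phi),\qquad \phi\in\mathcal W\text{ of mean one}.
\end{equation}
It holds at $(h,\Lambda,\phi)=(w,s,1)$. The derivative in $(\Lambda,\phi)$ is invertible there, because $\LL'(s)\ne0$ and, by {\bf(A1)}, $\sup|w\LL(s+a)|<1$ over the nonzero frequencies $a$. The implicit function theorem gives a holomorphic solution $\Lambda(h),\phi(h)$ for $h$ near $w$ in $\mathcal W$. Shrinking the neighbourhood, for real $h$ we have $h>1$, $\Lambda>0$ and $\phi>0$.

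\begin{lemma}\label{l:rate}
Let $f\ge1$ be a bounded measurable function of time and mark. If $h(x)=\E\prod_{l\le K}f(x+L_l,Y_l)$ lies in this neighbourhood, then
\[
\limsup_{t\to\infty}\frac1t\log\E\prod_{(x,y)\in\DD,\ 0<x\le t}f(x,y)=\Lambda(h).
\]
\end{lemma}
\begin{proof}
The function $\zeta(t)=\E\prod_{0<T_i\le t}h(T_i)$ is nondecreasing. For $\sigma>0$, the integral $\int_0^\infty e^{-\sigma t}\zeta(t)dt$ converges if and only if
\[
\sum_{n\ge1}\E\Big[e^{-\sigma T_n}\phi(T_n)\prod_{i=1}^nh(T_i)\Big]<\infty .
\]
By \eqref{eig} the terms are constant for $\sigma=\Lambda$. For $\sigma>\Lambda$ they decay geometrically, since $\mathcal K_\sigma(h\phi)/\phi$ is continuous, periodic and less than one. Hence $\limsup t^{-1}\log\zeta(t)=\Lambda(h)$.

The expectation in the lemma equals $\E\prod_ih_t(T_i)$, where $h_t$ is defined like $h$, with $f$ replaced by $1$ at times outside $(0,t]$. Put $u_t=\log h_t-\one_{(0,t]}\log h$. Then $|u_t(x)|$ is at most a constant times the probability that, for some $l$, exactly one of $x$ and $x+L_l$ lies in $(0,t]$. Therefore
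\[
\sum_{j\in\mathbb Z}\sup_{(j,j+1]}|u_t|\le C\,\E\sum_{l\le K}\big(1+\min(L_l,t)\big)=o(t).
\]
Given the past, the number of epochs in $(j,j+1]$ is stochastically bounded by a fixed variable with all exponential moments. Successive conditioning gives $\E\exp(q\sum_i|u_t(T_i)|)=e^{o(t)}$ for every $q>0$. By H\"older's inequality, the upper limit in the lemma lies between $p\Lambda(h^{1/p})$ and $\Lambda(h^p)/p$ for $p>1$ close to $1$. Let $p\downarrow1$.
\end{proof}

If $f$ does not depend on time, then $h$ is constant and we may take $w=h$. This proves (i).

For (ii), by continuity we may suppose that the $a_j$ are in $i\mathbb Q$. Take
\[
f(x,y)=z(s)+\sum_j(\eps_je^{-a_jx}+\eps_j'e^{a_jx})g_j(y).
\]
By Lemma \ref{l:rate}, the holomorphic functions $\Lambda(h)$ and $\Lambda^*(h^*)$ of $(\eps,\eps')$ agree near $0$ when $\eps'=\bar\eps$. So they agree near $0$, and we may set $\eps'=0$.

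Modulo the squares $\eps_j^2$ we then have $h=w+\sum_J\eps_Jb_Je^{-a_Jx}$, where $\eps_J=\prod_{j\in J}\eps_j$. Compare the coefficients of $\eps_J$ in \eqref{eig}, by induction on $|J|$. For nonempty $J\ne[n]$ we have $a_J\ne0$, so the coefficient in $\Lambda$ is zero, and the coefficient in $\phi$ is $c_Je^{-a_Jx}$ with
\[
c_\emptyset=1,\qquad c_J=H(s,a_J)\sum_{J'\subsetneq J}c_{J'}b_{J\setminus J'}.
\]
For $J=[n]$, taking means shows that the coefficient in $\Lambda$ is $\Psi'(s)^{-1}\sum_{J'\subsetneq[n]}c_{J'}b_{[n]\setminus J'}$. This is $I_n(s)$. \qed

\subsection{Proof of Theorem \ref{t:main}(i)}\label{pf:main}

If $B=B^*$, then $\Psi=\Psi^*$, and Proposition \ref{p:inv}(i) identifies the generating functional of the marks, which is a polynomial in $g$. We therefore suppose that $B\ne B^*$ and prove that $\Psi$ is a polynomial. Since $B$ and $B^*$ both fix $0$ and $1$, the polynomials $1,B,B^*$ are linearly independent. The proof uses only \eqref{two}. We show in three steps that $z(s)$ is algebraic, then that $\Psi$ is rational, and finally that it has no finite pole.

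\medskip\noindent{\bf Step 1: $z$ is algebraic over the field of meromorphic functions on $\C$.}
For small imaginary $a\ne0$, \eqref{two} is a nontrivial linear relation between the functions
\begin{equation}\label{list}
z^i,\quad z^iR(s,a),\quad z^iR^*(s,a),\qquad 0\le i\le3\max(M,M^*),
\end{equation}
of $s$. So every determinant formed by evaluating all these functions at real points $s_1,s_2,\ldots>0$ vanishes. Such a determinant is meromorphic in $a$ for $|\re a|<\min s_j$, and hence vanishes identically. Thus for every real $a>0$ there are polynomials $P,P^*,Q$, with $(P,P^*)\ne(0,0)$, such that $P(z)R+P^*(z)R^*=Q(z)$ for $s>a$.

Let $\mathcal M_c$ be the field of meromorphic functions on $\{\re s>c\}$. With $y=z(s-a)$, the relation shows that
\[
\frac{P(z)}{B(y)-B(z)}+\frac{P^*(z)}{B^*(y)-B^*(z)}\in\mathcal M_0(z),
\]
and $\mathcal M_0(z)$ has degree at most $M$ over $\mathcal M_0$. As a rational function of $y$ the left side is not constant, by the independence of $1,B,B^*$. Hence $y$ has degree at most $M(M+M^*)$ over $\mathcal M_0$. Equivalently, $z$ has degree at most $M(M+M^*)$ over $\mathcal M_{-a}$. This degree is nondecreasing in $a$, so the monic minimal polynomial is the same for all large $a$. We call it $\Pi(s,\cdot)$. Its coefficients are meromorphic on $\C$.

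\medskip\noindent{\bf Step 2: $z''/z'^2$ is an algebraic function of $z$.}
A dot denotes $d/dz$. Put $v=z'^2$, so that $z''/z'^2=\dot v/(2v)$, and $\K=\C(z)$. Suppose that $\dot v/v$ is transcendental over $\K$. Then so is $v$.

Let $\mathcal S$ denote the Schwarzian derivative. By its chain rule,
\begin{equation}\label{V}
V:=-\tfrac12\mathcal S\Psi=-\tfrac14\ddot v+\tfrac3{16}\dot v^2/v-\tfrac12v\,(\mathcal SB)(z).
\end{equation}
Direct differentiation shows that $\mu=\Psi'H+\Psi''/(2\Psi')$ satisfies $\partial_a\mu-\partial_s\mu+\mu^2=V$. Solving for the Laurent coefficients gives
\[
\mu=\frac1a+\frac V3a+\frac{V'}{12}a^2+\Big(\frac{V''}{60}-\frac{V^2}{45}\Big)a^3+\frac{(V''-3V^2)'}{360}a^4+\cdots,
\]
and therefore
\begin{equation}\label{Rt}
\tilde R:=B'(z)R+\frac{B''(z)}{B'(z)}=-\frac{\dot v}{2v}+\frac{a^2}6\dot V+\frac{a^4}{180}\frac d{dz}(V''-3V^2)+\cdots.
\end{equation}
Since the determinants of Step 1 vanish identically, the functions \eqref{list} are linearly dependent over the field of meromorphic germs at $a=0$. This gives $P\tilde R+P^*\tilde R^*=Q$ with $P,P^*,Q\in\K[[a]]$, where $P$ and $P^*$ are not both divisible by $a$. As $\dot v/v\notin\K$, their constant terms are opposite. Dividing by $P^*$ and taking even parts, we get
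\[
\tilde R^*-(1+\rho_1a^2+\rho_2a^4+\cdots)\tilde R\in\K[[a^2]],\qquad\rho_j\in\K.
\]

Put $U=V^*-V=\Delta v$, where $\Delta=\frac12(\mathcal SB-\mathcal SB^*)\in\K$. Here $\Delta\neq0$, since $B^*$ is not a M\"obius transform of $B$. So $U$ is transcendental over $\K$. With
\[
G=U''-6UV-3U^2,\qquad U''=v\ddot U+\tfrac12\dot v\dot U,
\]
the coefficients of $a^2$ and $a^4$ give
\begin{equation}\label{ode}
\dot U=\frac{\kappa U}{U+3\rho_1},\qquad \dot G-30\rho_1\dot V=-90\rho_2\frac{\dot v}{v}+\kappa_2,
\end{equation}
with $\kappa,\kappa_2\in\K$. Moreover $\kappa\ne0$, because $U$ is not constant. By the first equation, the second is an identity in the rational function field $\K(U)$.

\emph{Case (i): $\rho_1\ne0$.} Expand in powers of $\eps=U+3\rho_1$ over $\K$, and put $c=-3\rho_1\kappa\ne0$. The leading terms of $\dot U,\ddot U,\dddot U$ are $c\eps^{-1}$, $-c^2\eps^{-3}$, $3c^3\eps^{-5}$, and a differentiation raises the order of a pole by at most two. From \eqref{V},
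\[
\Delta V=-\tfrac14\ddot U+\tfrac3{16}\dot U^2/U+O(\eps^{-1}),\qquad
\Delta G=\tfrac52U\ddot U-\tfrac58\dot U^2+O(\eps^{-1}).
\]
Consequently
\[
\Delta(\dot G-30\rho_1\dot V)=\tfrac52\eps\dddot U+5\dot U\ddot U+O(\eps^{-3})=\tfrac52c^3\eps^{-4}+O(\eps^{-3}).
\]
By \eqref{ode} this must be $O(\eps^{-1})$, a contradiction.

\emph{Case (ii): $\rho_1=0$.} Now $\dot U=\kappa$, and $G=e_2U^2+e_1U+e_0$ with $e_j\in\K$. Here $e_2=-6V_0-3$, where $V_0$ is the right side of \eqref{V} with $1/\Delta$ in place of $v$. By \eqref{ode}, $\dot G\in\K+\K U^{-1}$. So $\dot e_2=0$ and $2e_2\kappa+\dot e_1=0$. Then $2e_2U+e_1$ is constant, which forces $e_2=0$, that is, $V_0=-\frac12$.

Let $\eta(\theta)$ be a local solution of $\Delta(\eta)(d\eta/d\theta)^2=1$. Formula \eqref{V}, applied to $\eta$, gives $\mathcal S(B\circ\eta)=1$ and $\mathcal S(B^*\circ\eta)=-1$. So $B\circ\eta$ and $B^*\circ\eta$ are M\"obius transforms of $e^{i\sqrt2\theta}$ and $e^{\sqrt2\theta}$. These exponentials are algebraically independent, whereas two polynomials in $\eta$ are not. This is again a contradiction.

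\medskip\noindent{\bf Step 3: $z$ is an algebraic function of $s$.}
By Step 2, the inverse function $s(z)$ solves $\ddot s=g\dot s$ with $g$ algebraic. It continues along all paths in the compact Riemann surface of $g$ with finitely many points removed. Closed paths act on it through a group $\Gamma$ of affine maps. The identity $\Pi(s(z),z)=0$ survives continuation, so $\Pi(\gamma(s),z(s))=0$ for $\gamma\in\Gamma$. By minimality, the coefficients of $\Pi$ are invariant under $\Gamma$.

Suppose that $\Gamma$ contains a translation by $\omega\ne0$, where we may take $\re\omega\ge0$. Then $\Psi=B(z)$ satisfies, on the right half-plane, a monic equation with $\omega$-periodic meromorphic coefficients. So the sequence $\Psi(s+n\omega)$, $n\ge0$, is bounded for all but countably many $s$. This is impossible, since $\LL(s+n\omega)\to0$ by {\bf(A1)}.

Commutators of affine maps are translations, so $\Gamma$ is abelian and has a common fixed point $s_\circ$. The Laurent series at $s_\circ$ of a nonconstant coefficient of $\Pi$ shows that $\Gamma$ is finite. Thus $(s(z)-s_\circ)^{|\Gamma|}$ is single valued on the punctured surface. Because $\Pi(s(z),z)=0$, it takes all but countably many values only finitely often. By Picard's theorem it has no essential singularity, and so it is algebraic.

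\medskip\noindent{\bf Step 4: $\Psi$ and $\Psi^*$ are rational.}
For small $a\ne0$, the functions $z(s-a)$, $z(s)$ and $z(s+a)$ have disjoint sets of finite branch points. Loops around the branch points of one of them reach all its branches and leave the other two unchanged. Hence \eqref{two} holds for every choice of the three branches.

Let $y_1(t),y_2(t)$ be two branches of $z$ near a regular positive point, and put $u_i=B(y_i)$, $u_i^*=B^*(y_i)$. Write \eqref{two} with each of them at $t=s+a$, and subtract; then do the same at $t=s-a$. Since $\beta,\beta^*\neq0$, we find that $u_1\equiv u_2$ if and only if $u_1^*\equiv u_2^*$. When these differ, the function
\[
\Phi(t,x)=\frac{u_2^*-u_1^*}{u_2-u_1}\cdot\frac{(u_1-B(x))(u_2-B(x))}{(u_1^*-B^*(x))(u_2^*-B^*(x))}
\]
satisfies $\Phi(s\pm a,z(s))=\beta B^{*\prime}/(\beta^*B')$.

Suppose that such a pair of branches exists. The right side depends neither on the pair nor on the sign. By analytic continuation in $(s,a)$, the function $\Phi$ does not depend on the pair. It is therefore rational in $(t,x)$, and
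\begin{equation}\label{refl}
\Phi(2s-t,z(s))=\Phi(t,z(s)).
\end{equation}
Taking $y_1=z$ and $t\to s$ gives $\Phi(s,z(s))=B'(z)/B^{*\prime}(z)$, which is finite and nonzero.

Furthermore $\Phi$ depends on $t$. Otherwise the roots in $x$ of its numerator and denominator, which all move with $t$, would cancel, so that
\[
(B-u_1)(B-u_2)=c\,(B^*-u_1^*)(B^*-u_2^*)
\]
with $c$ constant. Differentiating in $t$ and using the independence of $1,B,B^*$, we would find $u_1+u_2$ and $u_1u_2$ constant, which is absurd.

So for all but finitely many $s$, the rational function $\Phi(\cdot,z(s))$ has a finite zero or pole $t\ne s$. By \eqref{refl}, $2s-t$ is then a zero or a pole respectively. Outside a fixed finite set, a zero is a value of the algebraic function $\Psi^{-1}$ at $w=\Psi(s)$, and a pole is a value of $(\Psi^*)^{-1}$ at $\Psi^*(s)$. Exchanging the models if necessary, we obtain an identity
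\[
2s(w)=t_1(w)+t_2(w),\qquad t_1\neq t_2,
\]
where $s$ is a branch of $\Psi^{-1}$ and each $t_i$ is a branch or a constant. They are not both constant. Continuation permutes the branches transitively. If $t_1$ and $t_2$ are both branches, then for generic $w$ every point of the finite set $\Psi^{-1}(w)$ is the midpoint of two others, which fails at an extreme point. If $t_2$ is constant, this finite set is stable under $t\mapsto2t-t_2$, which is also impossible. Hence $\Psi$ and $\Psi^*$ are single valued, and so rational.

\medskip\noindent{\bf Step 5: $\Psi$ has no finite pole.}
The functions $\Psi$ and $\Psi^*$ have the same poles, so we may suppose that $M\ge M^*$. Let $d$ be the degree of $\Psi$ and $m\ge1$ the order of its pole at infinity. Suppose that $m<d$. We shall show that $\beta(\cdot,a)$ has too many zeros.

We work with algebraic functions of $z$, as germs for large real $z$. Let $S$ be the set of solutions $t$ of $\Psi(t)=B(z)$, define $S^*$ likewise, and put $\TT=S\setminus S^*$. Let $s_0$ be the inverse of $z(s)$, and $S_0\subset S\cap S^*$ the set of its conjugates. These four sets are stable under analytic continuation.

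The function $s_0$ has exact order $z^{M/m}$. Put $\omega(t)=\lim_{z\to\infty}t/s_0$. Then $\omega$ vanishes on bounded elements, and maps the unbounded elements of $S$ bijectively onto the $m$th roots of unity. The analogous statement holds for $S^*$. We need three facts.

\begin{itemize}
\item[(a)] \emph{If $t,t'\in S\cup S^*$, $s\in S_0$ and $t+t'=2s$, then $t=t'=s$.} By continuation we may take $s=s_0$. Since $|\omega|\le1$, we get $\omega(t)=\omega(t')=1$.

\item[(b)] \emph{In every nonempty stable subset of $S$, the proportion of unbounded elements is $m/d$.} Consider an orbit with $e$ elements, of which $e'$ are unbounded. On its Riemann surface $z$ has degree $e$ and $t$ has degree $e'M/m$. Comparing degrees in $\Psi(t)=B(z)$ gives $de'/m=e$.

\item[(c)] \emph{$\omega$ maps the unbounded elements of $S\cap S^*$ onto the $m_0$th roots of unity, for a proper divisor $m_0$ of $m$.} The unbounded elements of $S$ are the images of $s_0$ under the cyclic group of germs at infinity that preserve $\Psi$. Those in $S^*$ correspond to the subgroup that also preserves $\Psi^*$. If this were the whole group, $\Psi^*$ would be a single valued function of $\Psi$ near infinity. Then $B^*$ would be constant on the fibres of $B$ over large values. As $M^*\le M$, it would be an affine function of $B$.
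\end{itemize}

Let $\mathcal A=\{\pm(t-s):t\in\TT,\ s\in S_0\}$, and let $\nu$ be the number of its unbounded elements. Each of these has exact order $z^{M/m}$. The elements of $\mathcal A$ are finite for finite $z$, so
\[
\Xi(z,a)=\prod_{\alpha\in\mathcal A}(a-\alpha(z))
\]
is a polynomial. It is square-free and monic in $a$. For all but finitely many $a$, it therefore has $\nu M/m$ distinct roots in $z$, and these avoid any prescribed finite set. We prescribe the branch points, the zeros of $B'B^{*\prime}$, and the zeros of those functions $t-t'$ and $t+t'-2s$, with $t,t'\in S\cup S^*$ and $s\in S_0$, that are not identically zero.

Choose such an $a$, small and imaginary, and let $z_0$ be a root. Then $s\pm a=t$ at $z_0$, for some $s\in S_0$, some $t\in\TT$ and one of the signs. Identity \eqref{two} is rational in $(s,z)$, so it holds along this branch $s$. The term $H(s,\pm a)$ has a pole at $z_0$. The terms $H(s,\mp a)$, $H^*(s,a)$ and $H^*(s,-a)$ do not, by (a) and because $t\notin S^*$. Hence $\beta(z_0,a)=0$. This gives $\nu M/m\le2M-2$, and so
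\begin{equation}\label{upper}
\nu<2m.
\end{equation}

We now bound $\nu$ from below. By (c), $\TT$ has $N=m-m_0\ge m/2$ unbounded elements. By (b), $S_0$ has a bounded element $s_1$. By (a), each of the two families
\[
\pm(t-s_0),\qquad\pm(t-s_1),\qquad t\in\TT\text{ unbounded},
\]
consists of $2N$ distinct unbounded functions. On the second family $|\omega|=1$. So a member of the first belongs to the second only if $\omega(t)=e^{\pm i\pi/3}$. If there is no such $t$, then $\nu\ge4N\ge2m$. Otherwise $6$ divides $m$, and the two families contain at least $4N-4$ functions. This is at least $2m$ when $m_0\le m/3$.

There remains the case where such a $t$ exists and $m_0=m/2$; four more functions are needed. Here $N=m_0$ is an odd multiple of $3$. Let $p$ be the number of unbounded elements of $S_0$, and $q$ the number of bounded elements of $\TT$. By (b), $q/N\ge1/p$. So $pq\ge3$ and $p+q\ge4$.

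For each unbounded $s\in S_0\setminus\{s_0\}$ there is $t\in\TT$ with $\omega(t)=-\omega(s)$, because $m_0$ is odd. The functions $\pm(t-s)$ have $\omega=\mp2\omega(s)\ne\pm2$, and so give $2(p-1)$ new elements. The $2q$ functions $\pm(t-s_0)$ with $t\in\TT$ bounded are distinct by (a) and have $\omega=\mp1$. Only two of the elements counted so far have $\omega=\pm1$. Altogether we gain at least $2(p+q)-4\ge4$ elements.

Thus $\nu\ge2m$ in all cases, contrary to \eqref{upper}. Hence $m=d$, and $\Psi$ is a polynomial. \qed

\subsection{Proof of Theorem \ref{t:main}(ii)}\label{pf:miura}

The real polynomial $\Psi$ has no zero in $\{\re s\ge0\}$, and $\Psi(0)=1$. So all its coefficients are positive. For small $\lambda>0$ we may then write $\Psi(s)=\sum_{j=0}^nc_j(s+\lambda)^j$ with all $c_j>0$.

Let $\mathsf B_j$ be the complete Bell polynomials, and put $Q_0=\sum_jc_j\mathsf B_j$. The monomials of $Q_0$ are exactly the $\prod v_j^{r_j}$ with $\sum jr_j\le n$, and their coefficients are positive.

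Let $g$ be the gamma density with shape $n+1$ and rate $\eps$. For $1\le j<n$, the ratio $g^{(j)}(y)/(\eps^jg(y))$ is a fixed polynomial in $1/(\eps y)$ with positive leading coefficient. It is therefore bounded below by some $-C<0$, independent of $\eps$. Hence
\[
w_1=g,\qquad w_{j+1}=g+\frac{g^{(j)}}{C\eps^j},\quad1\le j<n,
\]
are probability densities. Define
\[
Q(x_1,\ldots,x_n)=Q_0\big(\lambda x_1,\ \lambda C\eps(x_2-x_1),\ \ldots,\ \lambda C\eps^{n-1}(x_n-x_1)\big).
\]
The substitution $v_{j+1}\mapsto v_{j+1}-C\eps^jv_1$ creates no new monomial in $Q_0$, and it changes the coefficients by $O(\eps)$. The polynomial $Q$ follows by a positive rescaling of the variables. So $Q$ has non-negative coefficients for small $\eps$, and $Q(1,\ldots,1)=\sum c_j\lambda^j=1$. We take $Q$ as the generating function of the numbers of claims of the $n$ classes, and $w_j$ as the delay density of class $j$.

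Let $f:\R\to[0,1]$ be continuous and equal to $1$ outside a compact set. Put $D=-d/dx$ and
\[
v(x)=\lambda\int f(x+y)g(y)\,dy,\qquad\psi(x)=\exp\int_x^\infty(v(y)-\lambda)\,dy .
\]
We have $D^jv=\lambda\int f(x+y)g^{(j)}(y)dy$ for $j<n$, and $(D+\lambda)^j\psi=\mathsf B_j(v,Dv,\ldots)\psi$ for $j\le n$. Therefore $h(x)=\E\prod_lf(x+L_l)$ satisfies
\begin{equation}\label{miura}
h=Q_0(v,Dv,\ldots,D^{n-1}v)=\frac{\Psi(D)\psi}{\psi}.
\end{equation}
Since $\Psi\LL=1$, we have $\int(\Psi(D)\psi)(x+y)\,dF(y)=\psi(x)$. Indeed, this holds for compactly supported $C^n$ functions by Fourier transform, and it extends by truncation to those with bounded derivatives up to order $n$.

So along the epochs after $-t$, the sequence $\psi(T_j)\prod_{-t<T_i\le T_j}h(T_i)$ is a bounded martingale. As $\psi=1$ near $+\infty$,
\[
\E\prod_{T_i>-t}h(T_i)=\E[(h\psi)(T^{(t)})],
\]
where $T^{(t)}$ is the first epoch after $-t$. As $x\to-\infty$, $h(x)\to1$ and $\psi(x)\to\exp(-\lambda\int(1-f))$. Letting $t\to\infty$ gives
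\[
\E\prod_{x\in\DD}f(x)=\exp\Big(-\lambda\int(1-f)\Big),
\]
so $\DD$ is Poisson. \qed

\medskip
For Example \ref{e:erlang}, take $\Psi(s)=(1+s)^2$, $\lambda=\frac12$ and $g(y)=e^{-y}$. Then $Dv=\frac12f-v$, and
\[
\Psi(D)\psi/\psi=\tfrac14+v+v^2+Dv=\tfrac14+\tfrac12f+v^2=h.
\]
The argument following \eqref{miura} applies unchanged.

\subsection{Proof of Theorem \ref{t:all}}\label{pf:all}

We use two lemmas. The first is the classical uniqueness property of the triple correlation (see \cite{AK62}), here for measures on a half-line.

\begin{lemma}\label{l:triple}
Let $\nu,\nu^*$ be nonzero finite positive measures on $[0,\infty)$. If $\prod_{j=1}^3\hat\nu(a_j)=\prod_{j=1}^3\hat\nu^*(a_j)$ for all imaginary $a_j$ with sum zero, then $\nu^*$ is a shift of $\nu$.
\end{lemma}
\begin{proof}
Near $0$, the continuous function $r=\hat\nu^*/\hat\nu$ satisfies $r(0)=1$, $|r|^2=r(a)r(-a)=1$ and $r(a_1)r(a_2)=r(a_1+a_2)$. So $r(a)=e^{-ca}$ with $c$ real. The function $\hat\nu^*(a)-e^{-ca}\hat\nu(a)$ is holomorphic in the right half-plane, continuous up to its boundary, and zero on a boundary segment. It therefore vanishes.
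\end{proof}

\begin{lemma}\label{l:indep}
Suppose that $\LL$ has no meromorphic continuation to $\C$, and fix $n\ge2$ and $r$. Consider the functions $1,R(s,a_1),\ldots,R(s,a_n)$ of $s$, omitting $R(s,a_2)$ if $n=2$ and adding $\Theta$ if $n=3$. For a dense set of imaginary $(a_j)$ with sum zero, they satisfy no nontrivial linear relation whose coefficients are polynomials in $z(s)$ of degree at most $r$.
\end{lemma}
\begin{proof}
Otherwise the determinant argument of Step 1 in Section \ref{pf:main} gives such a relation, valid for large $s$, for all real nonzero $a_j$ with sum zero. Take $a_j=jb$ for $j<n$, with $b>0$ large. We claim that for some integer $j\ge1$, $H(s,-jb)$ is a rational function of $z(s)$ and the $\Psi(s+lb)$ with $l>-j$.

If $\Theta$ is absent from the relation, solve for the term with the largest $|a_j|$ that occurs. If $\Theta$ has coefficient $\kappa\ne0$ and $R(s,a_3)$ has coefficient $\kappa_3$, then the coefficient of $H(s,-3b)$ is
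\[
\kappa\,\big(H(s,-b)+H(s,-2b)\big)+\kappa_3 .
\]
If this is not identically zero we solve for $H(s,-3b)$. If it is, we solve for $H(s,-2b)$. The claim follows.

Let $x_0=\inf\mathrm{supp}\,F$. As $u\to+\infty$, the law $e^{-uy}dF(y)/\LL(u)$ concentrates at $x_0$, and $\LL(u+t)/\LL(u)\to e^{-tx_0}$ locally uniformly in $t\in\C$. Given $\varrho$, the function $\Psi$ is thus holomorphic and large on the disc $|s-jb|<\varrho$ when $b$ is large. So $z=B^{-1}(\Psi)$ is holomorphic there. The functions $\Psi(s+lb)$, $l>-j$, are meromorphic on this disc once $b>\varrho$. By the claim, $\Psi$ continues meromorphically to $\{|t|<\varrho\}$. As $\varrho$ is arbitrary, this contradicts the hypothesis.
\end{proof}

By Theorem \ref{t:main}(i), $\Psi^*=\Psi$ and $B^*=B$. Apply Lemma \ref{l:indep} to $I_3=I_3^*$ with all $g_j=1$. By continuity, $\prod_jb_{\{j\}}=\prod_jb^*_{\{j\}}$ for all $z$ and all imaginary $a_j$ with sum zero.

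For $z>0$, $b_{\{j\}}(z)$ is the transform at $a_j$ of the measure $\E[z^{K-1}\sum_l\delta_{L_l}]$. By Lemma \ref{l:triple}, the corresponding measure of the second model is a shift of this one. The supports do not depend on $z$, so neither does the shift. After adding a constant to the delays of one model, we may suppose that $b_{\{j\}}=b^*_{\{j\}}$ when $g_j=1$. This polynomial is nonzero for an open dense set of $a_j$, since a nonzero measure on a half-line has no interval of zeros of its transform.

Now let $g_1,\ldots,g_{n-1}$ be arbitrary and $g_n=1$. For $n=2$, Lemma \ref{l:indep} gives $b_{\{1\}}=b^*_{\{1\}}$. Let $n\ge3$, and suppose that $b_J=b_J^*$ whenever $|J|\le n-2$, for all rates and mark functions. Then $I_n=I_n^*$ reduces to
\[
b_{[n]}-b^*_{[n]}+\sum_{j=1}^nb_{\{j\}}\big(b_{[n]\setminus\{j\}}-b^*_{[n]\setminus\{j\}}\big)R(s,a_j)=0 .
\]
Lemma \ref{l:indep} and continuity give $b_{[n-1]}=b^*_{[n-1]}$ for all imaginary $a_1,\ldots,a_{n-1}$. By induction all the $b_J$ agree. At $z=1$ they determine the factorial moment measures of the batch, and these determine its law because $K$ is bounded. \qed

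\subsection{Proof of Theorem \ref{t:ind}}\label{pf:ind}

We first treat unmarked models. With all $g_j=1$ we have $b_J=B^{(|J|)}(z)\prod_{j\in J}\hat W(a_j)$.

\medskip\noindent{\bf Step 1: the arrival law.}
By Theorem \ref{t:main}(i) we may suppose that $\Psi$ and $\Psi^*$ are both polynomials. It suffices to show that $\Psi^*$ is an affine function of $\Psi$. Indeed $B^*$ is then the same affine function of $B$, and both fix $0$ and $1$. If both have degree one there is nothing to prove, so suppose that $\deg\Psi\ge2$.

With $\tilde R$ as in \eqref{Rt}, identity \eqref{two} says that $\tilde R^*=\rho(a)\tilde R$ for small imaginary $a$, where $\rho=|\hat W/\hat W^*|^2$. For large $s$, the roots $t\ne s$ of $\Psi(t)=\Psi(s)$ are simple, and $t/s$ tends to a root of unity other than $1$. So the poles of the rational function $\tilde R(s,\cdot)$ in the left half-plane are exactly the points $t-s$, and they tend to infinity with $s$. The same holds for the second model.

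In particular $\tilde R(s,\cdot)\not\equiv0$, and $\rho$ extends to a nonzero rational function that does not depend on $s$. For large $s$, the functions $\tilde R$ and $\tilde R^*$ therefore have the same poles. Hence $\Psi-\Psi(s)$ and $\Psi^*-\Psi^*(s)$ have the same simple roots and are proportional.

\medskip\noindent{\bf Step 2: the delay law.}
The identity $I_3=I_3^*$ now reads
\[
\Big(\prod_j\hat W(a_j)-\prod_j\hat W^*(a_j)\Big)\Big(B'''+B'B''\sum_jR(s,a_j)+B'^3\Theta\Big)=0 .
\]
The second factor, multiplied by $a_1a_2a_3$, is real analytic on the plane of imaginary $a_j$ with sum zero. If for some $s$ it is not identically zero, Lemma \ref{l:triple} shows that $W^*$ is a shift of $W$. Suppose instead that it vanishes for all $s$. We show that $M\le2$ and that $F$ is exponential.

By {\bf(A1)}, $H(s,a)\to0$ as $a\to\pm i\infty$. Letting all $a_j$ tend to infinity gives $B'''=0$. Letting only $a_2$ and $a_3$ tend to infinity gives $B''R=0$. Since $R(s,0)=-\Psi''/\Psi'^2$ by continuity, $F$ is exponential if $M=2$.

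If $M=1$, then $\Theta=0$. Using $H(s,a)=1/(a\Psi')-\Psi''/(2\Psi'^2)+O(a)$, one finds
\[
\lim_{a_3\to0}\Theta=\partial_s\big(R(s,a_1)/\Psi'(s)\big).
\]
So $R(s,a)/\Psi'(s)$ does not depend on $s$. At $a=0$ this says that $\Psi^{-1}$ is a polynomial of degree at most two. If its degree were two, we would have $\Psi=c_1+c_2\sqrt u$ with $u=s+c_3$. Then $R/\Psi'$ would be a nonzero multiple of $\sqrt u(\sqrt{u+a}-\sqrt{u-a})$, which does depend on $u$. So $\Psi$ is affine.

This proves (i) and (ii) for unmarked models, and (iii) for $M\ge3$. If $F$ is exponential with rate $\lambda$ and $M\le2$, let $L,L'$ be independent with law $W$. For compactly supported $0\le u\le1$,
\[
\log\E\prod_{x\in\DD}(1-u(x))=-\lambda B'(1)\int u+\frac{\lambda B''(1)}2\,\E\int u(x)u(x+L-L')\,dx .
\]
The law of $L-L'$ has transform $|\hat W|^2$, and the rest of (iii) follows.

\medskip\noindent{\bf Step 3: several classes.}
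Keep only the reports of class $j$, erase their marks, and reduce the resulting models. This changes $\Psi$ and $\Psi^*$ by affine maps. By Step 1, $\Psi^*$ is an affine function of $\Psi$, and as before this forces $\Psi^*=\Psi$. Proposition \ref{p:inv}(i) then gives the law of the marks, which proves (i).

If $F$ is not exponential, Step 2 shows that $W_j^*$ is $W_j$ shifted by some $c_j$. For $j\ne l$, use $I_2=I_2^*$ with $g_1,g_2$ the indicators of the classes $j$ and $l$. Writing $K_j$ for the number of claims of class $j$ in a generic batch, we obtain
\[
\big(e^{-a(c_j-c_l)}-1\big)\hat W_j(a)\hat W_l(-a)\Big(\E[K_jK_lz^{K-2}]+\E[K_jz^{K-1}]\,\E[K_lz^{K-1}]\,R(s,a)\Big)=0 .
\]
If $c_j\ne c_l$, then $R(s,\cdot)$ is constant near $0$, hence on $i\R$, and the constant is its limit $0$ at infinity. Then $\Psi''=0$, which is excluded. So all the $c_j$ are equal. \qed

\end{document}
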